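# The Convergence Speed of Douglas-Rachford GNE Seeking under Strong and Restricted Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the worst-case speed of the distributed Douglas-Rachford algorithm of Huang and Hu for games with convex local sets and affine shared constraints, under the Lipschitz, penalty and step-size conditions of their convergence theorem. In strongly monotone games, the last iterate has residual $o(1/k)$ and decision error $o(1/\sqrt k)$, although the operator being split need not be monotone. Examples with one shared constraint show that neither rate can be improved and that the multipliers can converge arbitrarily slowly. The algorithm still converges if strong monotonicity, with modulus $\eta$, holds only relative to the equilibrium. We show that the exponent of the rate then deteriorates. For fixed parameters and a fixed network of at least three players, the worst-case last-iterate exponent is of order $\sqrt\eta$ as $\eta\to0$. This lower bound uses games that depend on the horizon and have logarithmically many shared constraints.**

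## I. Introduction

In distributed generalized Nash equilibrium (GNE) seeking, players often have to estimate each other's decisions. The resulting operator is generally not monotone, even when the game is strongly monotone. Convergence proofs therefore compare each iterate with a solution, using restricted monotonicity [1]–[4]. Huang and Hu [1] take this route for a Douglas-Rachford (DR) algorithm. They observe linear convergence in a Nash-Cournot game and leave the speed of the algorithm as an open question.

Restricted monotonicity gives square-summable residuals [1], [3], hence a rate $O(k^{-1/2})$ for the best iterate. Linear rates are known for other algorithms without shared constraints [3], or under additional assumptions on the constraints [5], [6]. For DR with two maximally monotone operators, the worst-case residual has order $k^{-1/2}$ [7], [9]. For minimization with one strongly convex term, [8] bounds the last-iterate error by $o(k^{-1/4})$. Residuals of order $1/k$ are classical for the proximal point method applied to a subdifferential [11]. None of these results gives a last-iterate rate under the hypotheses of [1, Thm. 3].

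This paper determines the worst-case rates under those hypotheses. It also treats restricted strongly monotone games, as studied in [10], to which the convergence proof of [1] applies unchanged. There we construct games with condition number $\kappa$ whose relative error after $K$ steps is at least of order $K^{-C/\kappa}$, and we prove an upper bound with a positive exponent. So strong monotonicity away from the equilibrium, which the convergence proof never uses, decides the exponent. All lower bounds concern the algorithm of [1], not arbitrary algorithms.

Three borrowed ideas appear in the proofs. Lemma 3 is a perturbed form of angle-boundedness [12]. Theorem 2 compares later iterates with earlier ones, as in [13]. Theorem 4 passes a solution from mode to mode, as in counterexamples for parabolic equations [14].

*Basic Notations:* $\|\cdot\|$ is the Euclidean norm, and $\langle u,u'\rangle_\Phi:=\langle\Phi u,u'\rangle$ has norm $\|\cdot\|_\Phi$. Vertical stacks are written $[a;b]$ or $[a_i]_i$. $N_\Omega$ is the normal cone of $\Omega$, and $N_+$ is that of a nonnegative orthant. The standard unit vectors are $\mathbf e_i$.

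## II. Problem Formulation

### A. The Game

Player $i\in\{1,\dots,N\}$, $N\ge2$, minimizes $J_i(x_i;x_{-i})$ over $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$, subject to the $m$ shared constraints $Ax=\sum_iA_ix_i\le b=\sum_ib_i$. Let $\Omega:=\prod_i\Omega_i\subseteq\mathbb R^n$, $F_i:=\nabla_{x_i}J_i$ and $F:=[F_i]_i$. The KKT conditions for a variational GNE are

$$0\in F(x^*)+A^T\lambda^*+N_\Omega(x^*),\qquad 0\in b-Ax^*+N_+(\lambda^*).\tag{1}$$

**Assumption 1.** *(Convexity and Solvability) Each $J_i$ is convex and differentiable in $x_i$, each $\Omega_i$ is closed and convex, and (1) has a solution.*

### B. The Distributed Algorithm

The players communicate over a weakly connected graph with incidence matrix $B$ and Laplacian $L=BB^T$. The least positive eigenvalue of $L$ is $\sigma_1$. We also write $B$ and $L$ for their Kronecker products with identity matrices.

Player $i$ stores an estimate $y_i\in\mathbb R^n$ and a multiplier $\lambda_i\in\mathbb R^m$, stacked as $\boldsymbol y$ and $\boldsymbol\lambda$. The matrix $\mathcal R$ selects each player's own block, so $x=\mathcal R\boldsymbol y$. Put $\mathcal F(\boldsymbol y):=[F_i(y_i)]_i$, $\Lambda:=\mathrm{blkd}(A_1,\dots,A_N)$ and $\boldsymbol b:=[b_i]_i$. With edge variables $\boldsymbol\mu,\boldsymbol z$, let $\omega:=[\boldsymbol y;\boldsymbol\lambda;\boldsymbol\mu;\boldsymbol z]$ and

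$$S:=\frac12\begin{bmatrix}\rho_\mu L&(\Lambda\mathcal R)^T&B&0\\-\Lambda\mathcal R&\rho_zL&0&B\\-B^T&0&0&0\\0&-B^T&0&0\end{bmatrix},\quad \Phi:=\boldsymbol\tau^{-1}-\frac12\begin{bmatrix}\rho_\mu L&(\Lambda\mathcal R)^T&B&0\\\Lambda\mathcal R&\rho_zL&0&B\\B^T&0&0&0\\0&B^T&0&0\end{bmatrix}.$$

Here $\rho_\mu>0$ and $\rho_z\ge0$ are penalties. The diagonal matrix $\boldsymbol\tau=\mathrm{blkd}(\boldsymbol\tau_1,\dots,\boldsymbol\tau_4)$ has, in each block, one positive step size per player or edge. The symmetric part $P$ of $S$ is positive semidefinite. The operator of [1] is

$$\mathcal T\omega:=2S\omega+[\mathcal R^T(\mathcal F(\boldsymbol y)+N_\Omega(x));\ \boldsymbol b+N_+(\boldsymbol\lambda);\ 0;\ 0].$$

Its zeros have $\boldsymbol y=\mathbf 1\otimes x^*$ and $\boldsymbol\lambda=\mathbf 1\otimes\lambda^*$ with $(x^*,\lambda^*)$ solving (1), and every solution arises in this way [1, Thm. 1]. The algorithm is

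$$\omega^k=(I+\Phi^{-1}(\mathcal T-S))^{-1}u^k,\qquad u^{k+1}=u^k+(I+\Phi^{-1}S)^{-1}(2\omega^k-u^k)-\omega^k.$$

With $d^k:=u^{k+1}-u^k$, this is equivalent to $r^k\in\mathcal T\omega^k$ together with the linear relations

$$\Phi u^k=(\Phi-S)\omega^k+r^k,\qquad r^k=-(\Phi+S)d^k.\tag{2}$$

Each step is uniquely determined, because $\Phi+S$ is triangular and the players' local problems are strongly convex. We call $v_k:=\|d^k\|_\Phi$ the *residual*. Let $R$ be the $\Phi$-distance from $u^0$ to the set of fixed points.

A *design* consists of the graph, the penalties, the step sizes, and a margin $\varepsilon>0$ such that $\Phi\succ\varepsilon I$ when $A=0$.

**Assumption 2.** *(Parameters) $\Phi\succeq\varepsilon I$, $F$ is $\theta_1$-Lipschitz, $\mathcal F$ is $\theta_2$-Lipschitz, and $\eta>0$ satisfies*

$$\rho_\mu\ge\frac2{\sigma_1}\Big(\frac{(\theta_1+\theta_2)^2}{4\eta}+\theta_2\Big).\tag{3}$$

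**Assumption 3.** *(Strong Monotonicity) $\langle F(x)-F(x'),x-x'\rangle\ge\eta\|x-x'\|^2$ for all $x,x'\in\mathbb R^n$.*

**Assumption 4.** *(Restricted Strong Monotonicity) The same inequality holds for all $x\in\mathbb R^n$ and $x'=x^*$.*

**Remark 1.** The hypotheses of [1, Thm. 3] imply Assumptions 1–3 for some $\varepsilon$. Its proof needs only Assumptions 1, 2 and 4, under which $x^*$ is unique. It shows that $u^k$ converges to a fixed point and that, for every fixed point $u^*$,

$$\|u^{k+1}-u^*\|_\Phi^2\le\|u^k-u^*\|_\Phi^2-v_k^2.\tag{4}$$

Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the design, and also on $\eta$ where Assumption 3 is in force. They do not depend on $n$, $m$, $b$ or $\Omega$. Note that $\Phi\succeq0$ bounds $\|\Lambda\|$ in terms of the design. Likewise, (3) and $\eta\le\theta_1$ give $\theta_1+\theta_2\le C\sqrt\eta$ and $\eta\le C$.

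## III. Monotonicity up to the Residual

This section gives the inequalities that replace monotonicity of $\mathcal T$.

### A. Basic Estimates

Drop the iteration index. Write $r=[r_y;r_\lambda;r_\mu;r_z]$, and let $\xi\in N_\Omega(x)$ and $\nu\in N_+(\boldsymbol\lambda)$ be the normal vectors in $r\in\mathcal T\omega$. Let $\ell:=\min_i\lambda_i$, taken entrywise, and $\pi:=\boldsymbol\lambda-\mathbf 1\otimes\ell\ge0$. Complementarity gives

$$\nu\le0,\qquad\langle\nu,\pi\rangle=\langle\nu,\mathbf 1\otimes\ell\rangle=0.\tag{5}$$

**Lemma 1.** *Under Assumptions 1 and 2, each of the following vectors is $O(v)$:*

$$\boldsymbol y-\mathbf 1\otimes x,\quad\pi,\quad P\omega,\quad B\boldsymbol\mu,\quad F(x)+A^T\ell+\xi,\quad\nu+\boldsymbol b-\Lambda x+B\boldsymbol z.$$

*Proof.* By (2), $r=O(v)$. Since $r_\mu=-B^T\boldsymbol y$ and $r_z=-B^T\boldsymbol\lambda$, connectivity gives the first three claims. Outside the players' own blocks, $B\boldsymbol\mu$ agrees with $r_y-\rho_\mu L\boldsymbol y$. It also sums to zero over the players, which gives the fourth claim. The own blocks of $r_y$ then give the fifth, and $r_\lambda$ gives the sixth. □

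In particular, summing the last vector over the players shows that $(x,\ell)$ satisfies (1) up to an error $O(v)$.

**Lemma 2.** *Any vectors $u,\omega,r,d$ that satisfy (2) obey*

$$\|u+d\|_\Phi^2\le\|u\|_\Phi^2-\|d\|_\Phi^2-2\langle\omega,r-P\omega\rangle.$$

*Proof.* We have $\Phi(u+d)=(\Phi-S)\omega-Sd$ and $(\Phi-S)^Td=-r-2Pd$. Hence

$$\langle u+d,d\rangle_\Phi=-\langle\omega,r-P\omega\rangle-\langle\omega+d,P(\omega+d)\rangle.$$

Discard the last term and expand $\|u+d\|^2_\Phi$. □

### B. Comparing Iterates with Each Other

Let $\mathcal D(j,k):=-\langle d^j-d^k,u^j-u^k\rangle_\Phi$.

**Lemma 3.** *Suppose Assumptions 1–3 hold. There is a constant $\beta\ge1$ such that any three iterates, of the same run or of different runs, satisfy*

$$\tfrac\eta2\|x^j-x^k\|^2\le\mathcal D(j,k)+C(v_j^2+v_k^2),\tag{6}$$

$$\langle d^l-d^j,u^l-u^k\rangle_\Phi\le\beta\,\mathcal D(j,k)+C(v_j^2+v_k^2+v_l^2).\tag{7}$$

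*Proof.* See Appendix A. □

For consecutive iterates, the error terms can be as large as the main terms. Lemma 3 is therefore useful only for displacements over many steps. The next lemma recovers individual residuals from such displacements.

**Lemma 4.** *Suppose Assumptions 1–3 hold, and let $h\ge1$ be an integer. Let $V_t$ be the mean squared $\Phi$-distance of $u^t,\dots,u^{t+h-1}$ from their average. Then, with $C$ independent of $h$,*

$$\frac1h\sum_{k=t}^{t+h-1}v_k^2\le V_t-V_{t+1}+\frac C{h^2}\|u^{t+h}-u^t\|_\Phi^2.\tag{8}$$

*Proof.* See Appendix B. □

## IV. Convergence Rates

We first bound displacements for any sequence that satisfies an inequality like (7).

**Lemma 5.** *Let $(U_t)_{t\ge0}$ be a sequence of diameter at most $\Delta$ in a Hilbert space, with increments $D_t:=U_{t+1}-U_t$ of norm at most $M$. Put $\mathcal E(j,k):=-\langle D_j-D_k,U_j-U_k\rangle$. Suppose that, for some $\beta\geq1$ and all $j,k,l$,*

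$$\langle D_l-D_j,U_l-U_k\rangle\le\beta(\mathcal E(j,k)+M^2).$$

*Then for all integers $h,t\ge1$, with $C$ depending only on $\beta$,*

$$W_h(t):=\frac{\|U_{t+h}-U_t\|^2}{h^2}\le\frac{100h\Delta^2}{t^2}+\frac{CM^2}{\sqrt h}.$$

*Proof.* See Appendix C. □

**Theorem 1.** *Suppose Assumptions 1–3 hold. For all $k\ge1$,*

$$v_k\le\frac{CR}k,\qquad\|\boldsymbol y^k-\mathbf 1\otimes x^*\|\le\frac{CR}{\sqrt k}.$$

*Along each run, these quantities are $o(1/k)$ and $o(1/\sqrt k)$, respectively.*

*Proof.* See Appendix D. □

By Lemma 1, the consensus errors and the constraint violation are also $o(1/k)$. Under the weaker Assumption 4, the best iterate keeps the rate $k^{-1/2}$, but our guarantee for the last iterate is slower.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold, and put $e_k:=(\eta\|x^k-x^*\|^2+v_k^2)^{1/2}$. With $c,C$ depending only on the design,*

$$\sum_{k\ge0}e_k^2\le CR^2,\qquad e_k\le CR\,k^{-c\sqrt\eta}\quad(k\ge1).$$

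*Proof.* See Appendix E. □

## V. Worst-Case Games

### A. Strongly Monotone Games

**Theorem 3.** *Fix a design and $0<\eta\le\rho_\mu\sigma_1/4$. Consider games that satisfy Assumptions 1–3 and Slater's condition, with quadratic costs, compact sets $\Omega_i\subset\mathbb R^3$, and one shared constraint with a unique multiplier.*

*(i) For every sufficiently large $K$, there are such a game and an initial point with $R>0$ for which*

$$v_K\ge cR/K,\qquad\|x^K-x^*\|\ge cR/\sqrt K.$$

*(ii) For every positive sequence $\epsilon_k\to0$, there are one such game and one initial point for which, for infinitely many $k$,*

$$v_k\ge\epsilon_k/k,\qquad\|x^k-x^*\|\ge\epsilon_k/\sqrt k,\qquad\min_i|\lambda_i^k-\lambda^*|\ge\epsilon_k.$$

*Proof.* See Appendix F. □

So neither the uniform nor the asymptotic rates in Theorem 1 can be improved. The sets in (ii) have infinitely many extreme points, unlike the boxes in the simulation of [1].

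### B. Restricted Strongly Monotone Games

In the next example, the multiplier error passes from one shared constraint to the next. Each transfer is four times faster than the previous one and loses only a fraction $O(\eta/\theta)$ of the error. The decisions start close to equilibrium, and their error nearly doubles at each transfer.

**Theorem 4.** *There is an absolute constant $C_*$ with the following property. Fix a design with $N\ge3$. Let $\eta$ and $\theta_1=\theta_2=\theta$ satisfy (3) and $\theta\ge4C_*\eta$. For every $K\ge2$, there are a game satisfying Assumptions 1, 2, 4 and Slater's condition, and an initial point with $R>0$, such that*

$$\|x^K-x^*\|\ge c'R\,K^{-C_*\eta/\theta}.$$

*Here $c'>0$ depends only on the design, $\eta$ and $\theta$. The game has no local constraints and $O(\log K)$ shared constraints.*

*Proof.* See Appendix G. □

Define the *exponent* of a class of games as the supremum of those $\alpha$ for which $k^\alpha\|x^k-x^*\|/R$ is bounded over all games in the class, all initial points with $R>0$, and all $k\ge1$.

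**Corollary 1.** *Fix a design with $N\ge3$, and let $\eta$ be sufficiently small. The class defined by Assumptions 1–3 has exponent $1/2$. The class defined by Assumptions 1, 2 and 4 has exponent between $c\sqrt\eta$ and $C\sqrt\eta$, where $c,C$ depend only on the design.*

*Proof.* Combine Theorems 1–4. In Theorem 4, take $\theta=\frac12\sqrt{\rho_\mu\sigma_1\eta}$, which meets both conditions for small $\eta$. □

## VI. Conclusion and Future Directions

Under the hypotheses of [1, Thm. 3], the worst-case orders of the algorithm are $1/k$ for the residual and $1/\sqrt k$ for the decisions, and the multipliers admit no rate. Under restricted strong monotonicity, with a fixed design and at least three players, the exponent is of order $\sqrt\eta$. We have not optimized the dependence of the constants on the graph and the step sizes. It also remains open whether the exponent can deteriorate in the same way with a bounded number of shared constraints.

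## Appendix

### A. Proof of Lemma 3

Put $w:=v_j+v_k$ and $p:=\|x^j-x^k\|$. Write $\lesssim$ for inequality up to an additive term $Cw(w+p)$. By (2), the identity $(\Phi-S)^Td^k=-r^k-2Pd^k$, and Lemma 1,

$$\begin{aligned}\langle d^k,u^k-u^j\rangle_\Phi&=\langle r^k,\omega^j-\omega^k\rangle+\langle d^k,r^k-r^j-2P(\omega^k-\omega^j)\rangle\\&\lesssim\langle r^k,\omega^j-\omega^k\rangle.\end{aligned}$$

We bound the four blocks of the last product using Lemma 1 and (5):

$$\begin{aligned}
\langle r_y^k,\boldsymbol y^j-\boldsymbol y^k\rangle&\lesssim0,\\
\langle r_\mu^k,\boldsymbol\mu^j-\boldsymbol\mu^k\rangle&=-\langle\boldsymbol y^k-\mathbf 1\otimes x^k,B(\boldsymbol\mu^j-\boldsymbol\mu^k)\rangle\lesssim0,\\
\langle r_z^k,\boldsymbol z^j-\boldsymbol z^k\rangle&=-\langle\pi^k,B(\boldsymbol z^j-\boldsymbol z^k)\rangle\lesssim\langle\pi^k,\nu^j-\nu^k\rangle\le0,\\
\langle r_\lambda^k,\boldsymbol\lambda^j-\boldsymbol\lambda^k\rangle&\lesssim\langle r_\lambda^k,\mathbf 1\otimes(\ell^j-\ell^k)\rangle\le\langle b-Ax^k,\ell^j-\ell^k\rangle.
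\end{aligned}$$

With $\psi_k:=\langle b-Ax^k,\ell^k\rangle$, the final expression equals $\psi_j-\psi_k+\langle A^T\ell^j,x^j-x^k\rangle$. Now $A^T\ell^j=-F(x^j)-\xi^j+O(v_j)$ and $\langle\xi^j,x^k-x^j\rangle\le0$. Therefore

$$\langle d^k,u^k-u^j\rangle_\Phi\lesssim\psi_j-\psi_k+\langle F(x^j),x^k-x^j\rangle.\tag{9}$$

Adding (9) for $(k,j)$ and $(j,k)$ gives $-\mathcal D(j,k)\le-\eta p^2+Cw(w+p)$. Young's inequality yields (6).

Next add (9) for $(l,k)$, $(k,j)$ and $(j,l)$. The $\psi$ terms cancel, and the left side is $\langle d^l-d^j,u^l-u^k\rangle_\Phi-\mathcal D(j,k)$. With $q:=\|x^k-x^l\|$, the terms involving $F$ sum to

$$\langle F(x^k)-F(x^l),x^l-x^k\rangle+\langle F(x^j)-F(x^l),x^k-x^j\rangle\le-\eta q^2+\theta_1(p+q)p.$$

The errors total at most $C\bar w(\bar w+p+q)$, where $\bar w:=v_j+v_k+v_l$. Maximizing over $q$ bounds the right side by $C(p^2+\bar w^2)$. Applying (6) to $p^2$ gives (7). □

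### B. Proof of Lemma 4

Means $\mathbb E$, variances and covariances are taken over $k=t,\dots,t+h-1$, with $\mathrm{Cov}(f,g):=\mathbb E\langle f-\mathbb Ef,g-\mathbb Eg\rangle$. This covariance also equals $\frac1{2h^2}\sum_{j,k}\langle f^j-f^k,g^j-g^k\rangle$, so monotonicity and Lipschitz bounds carry over to it.

The deviations from the means satisfy (2). Averaging Lemma 2 over them gives

$$V_{t+1}\le V_t-\mathbb Ev^2+\|\mathbb Ed\|_\Phi^2-2\,\mathrm{Cov}(\omega,r-P\omega).$$

Write $\boldsymbol y=\mathbf 1\otimes\bar y+\boldsymbol y_\perp$, where $\bar y$ is the average over the players. Normal cones are monotone, so

$$\mathrm{Cov}(\omega,r-P\omega)\ge\mathrm{Cov}(x,\mathcal F(\boldsymbol y))+\tfrac{\rho_\mu\sigma_1}2\mathrm{Var}(\boldsymbol y_\perp).$$

We have $x=\bar y+\mathcal R\boldsymbol y_\perp$ and $\|\mathcal F(\boldsymbol y)-F(\bar y)\|\le\theta_2\|\boldsymbol y_\perp\|$. Put $p^2:=\mathrm{Var}(\bar y)$ and $q^2:=\mathbb E\|\boldsymbol y_\perp\|^2$. The Cauchy-Schwarz inequality and (3) give

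$$\mathrm{Cov}(x,\mathcal F(\boldsymbol y))\ge\eta p^2-(\theta_1+\theta_2)pq-\theta_2q^2\ge-\tfrac{\rho_\mu\sigma_1}2q^2.\tag{10}$$

Hence $\mathrm{Cov}(\omega,r-P\omega)\ge-\frac{\rho_\mu\sigma_1}2\|\mathbb E\boldsymbol y_\perp\|^2$. Finally,

$$\sigma_1\|\mathbb E\boldsymbol y_\perp\|^2\le\|B^T\mathbb E\boldsymbol y\|^2=\|\mathbb Er_\mu\|^2\le C\|\mathbb Ed\|_\Phi^2,$$

and $\mathbb Ed=(u^{t+h}-u^t)/h$. □

### C. Proof of Lemma 5

Taking $l=j$ gives $\mathcal E\ge-M^2$. Also $0\le W_h\le M^2$ and

$$h^2(W_h(t)-W_h(t+1))=2\mathcal E(t,t+h)-\|D_{t+h}-D_t\|^2.$$

Thus, for all integers $h,n\ge1$ and $s\ge0$,

$$W_h(t+1)\le W_h(t)+\frac{6M^2}{h^2},\qquad\frac1n\sum_{t=s}^{s+n-1}\mathcal E(t,t+h)\le\Big(2+\frac{h^2}{2n}\Big)M^2.\tag{11}$$

Let $X:=U_{t+h}-U_t$ and $Y:=U_{t+2h}-U_{t+h}$. For $0\le a<h$, put $j=t+a$ and $k=t+h+a$. Then

$$\begin{aligned}\langle D_j-D_k,X\rangle&=\langle D_k-D_j,U_k-U_{t+h}\rangle+\mathcal E(j,k)+\langle D_j-D_k,U_j-U_t\rangle\\&\le\beta\mathcal E(j,t+h)+\mathcal E(j,k)+\beta\mathcal E(k,t)+2\beta M^2.\end{aligned}$$

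All three lags are at most $2h$. By (11), the average over $s\le t<s+n$ is at most $CM^2(1+h^2/n)$. Summing the left side over $a$ gives $\langle X-Y,X\rangle$, and

$$\|X\|^2\le\|(X+Y)/2\|^2+\langle X-Y,X\rangle.$$

So the average of $W_h-W_{2h}$ is at most $CM^2(1/h+h/n)$. The first part of (11), together with $1/h\le h/n+n/h^2$, now gives

$$W_h(s+n)\le W_{2h}(s)+CM^2(h/n+n/h^2).\tag{12}$$

Let $h_i:=2^ih$. Take the largest $I\ge0$ with $5\sqrt h\,h_I\le t$, or $I=0$ if there is none. In both cases $h_I>t/(10\sqrt h)$. Apply (12) successively at the scales $h_i$, $0\le i<I$, with

$$n_i:=\big\lceil h_i\sqrt h\,2^{\min(i,I-i)/2}\big\rceil.$$

Geometric summation gives $\sum_in_i\le t$ and $\sum_i(h_i/n_i+n_i/h_i^2)\le C/\sqrt h$. Since $W_{h_I}\le\Delta^2/h_I^2$, the claim follows. □

### D. Proof of Theorem 1

Let $h$ be an integer to be chosen, and put $H:=h^3$. Stack the iterates as $U_t:=H^{-1/2}[u^t;\dots;u^{t+H-1}]$, with the product $\Phi$-norm. The squared increments are

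$$m_t:=\frac1H\sum_{j=t}^{t+H-1}v_j^2.$$

Let $M_k:=\sup_{t\ge k}m_t$. By (4), $M_k\le R^2$ and $(U_t)$ has diameter at most $2R$. Averaging shifted copies of (7) shows that $(U_t)_{t\ge k}$ satisfies Lemma 5 with $M^2=CM_k$. Hence, with $C$ independent of $h$,

$$W_h(t)\le ChR^2/k^2+CM_k/\sqrt h\qquad(t\ge2k).\tag{13}$$

Take $k\ge2H$, $T\ge3k$ and $T-2H<s\le T-H$. Summing (8) over $s\le t<s+3H$ gives

$$Hm_T\le V_s+CH\big(W_h(s)+W_h(s+H)+W_h(s+2H)\big).$$

Since $V_s\le h\sum_{j=s}^{s+h-1}v_j^2$, the average of $V_s$ over the $H$ choices of $s$ is at most $h^2M_k$. With (13), we obtain

$$M_{3k}\le(1/h+C/\sqrt h)M_k+ChR^2/k^2.$$

Fix $h$ so that the coefficient of $M_k$ is at most $1/18$. Then $(3k)^2M_{3k}\le\frac12k^2M_k+CR^2$. Iterating from $k=2H$, and using that $M_k$ is nonincreasing, gives $M_k\le CR^2/k^2$ for all $k\ge1$. Thus $v_k^2\le HM_k\le CR^2/k^2$.

Apply (6) to $u^k$ and a fixed point nearest to $u^0$. This gives $\frac\eta2\|x^k-x^*\|^2\le Rv_k+Cv_k^2$, and Lemma 1 yields the second bound. For the little-$o$ statements, restart both bounds at iteration $\lfloor k/2\rfloor$. Its distance to the fixed points tends to zero by Remark 1. □

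### E. Proof of Theorem 2

Put $\tilde x^k:=x^k-x^*$ and $\Gamma:=\eta^{-1/2}$, so that $1+\theta_1/\eta\le C\Gamma$. Define

$$\begin{aligned}g_k&:=\langle\xi^k,\tilde x^k\rangle+\langle\ell^k,b-Ax^*\rangle\ge0,\\Q_k&:=\langle\tilde x^k,\mathcal F(\boldsymbol y^k)-F(x^*)\rangle+\tfrac{\rho_\mu}2\|B^T\boldsymbol y^k\|^2.\end{aligned}$$

The estimate in (10), with $p=\|\bar y^k-x^*\|$ and $q=\|\boldsymbol y^k_\perp\|$, gives $Q_k\ge0$, as in [1, Lemma 4]. Lemma 1 and $\theta_2^2\le C\eta$ also give $Q_k\ge\frac\eta2\|\tilde x^k\|^2-Cv_k^2$. Together these imply $v_k^2+2Q_k\ge ce_k^2$.

From an iterate $s$, form

$$\hat\omega:=[\mathbf 1\otimes x^*;\mathbf 1\otimes\ell^s;\hat{\boldsymbol\mu};\boldsymbol z^s],\qquad\hat u:=\Phi^{-1}(\Phi-S)\hat\omega,$$

where $\hat{\boldsymbol\mu}$ is the projection of $\boldsymbol\mu^s$ onto $\ker B$. This pair satisfies (2) with $r=d=0$. We have $P\hat\omega=0$, and $\|u^s-\hat u\|_\Phi\le C\Gamma e_s$ by Lemma 1. The definition of $\mathcal T$ gives

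$$\begin{aligned}\langle\omega^k-\hat\omega,r^k-P\omega^k\rangle\ge{}&Q_k+\langle\tilde x^k,\xi^k+F(x^*)+A^T\ell^s\rangle\\&+\langle\boldsymbol\lambda^k-\mathbf 1\otimes\ell^s,\nu^k+\boldsymbol b-\Lambda x^*+B\boldsymbol z^s\rangle.\end{aligned}$$

By Lemma 1 and $\langle\xi^s,\tilde x^k\rangle\le\langle\xi^s,\tilde x^s\rangle$, the second term is at least

$$\langle\xi^k,\tilde x^k\rangle-\langle\xi^s,\tilde x^s\rangle-\|\tilde x^k\|(\theta_1\|\tilde x^s\|+Cv_s).$$

In the third term, $\nu^k$ contributes a nonnegative amount. The rest equals

$$\langle\ell^k-\ell^s,b-Ax^*\rangle+\langle\pi^k,\Lambda\tilde x^s-\nu^s+O(v_s)\rangle,$$

and the last product is at least $-Cv_k(\|\tilde x^s\|+v_s)$. Lemma 2, applied to the differences, therefore yields

$$\|u^{k+1}-\hat u\|_\Phi^2+ce_k^2+2g_k\le\|u^k-\hat u\|_\Phi^2+2g_s+C\Gamma e_ke_s.\tag{14}$$

Let $p_k:=e_k^2+g_k$. The derivation allows $u^s$ to be replaced by a fixed point, in which case $\hat u$ is that point and $e_s=g_s=0$. Summation then gives $\sum_kp_k\le CR^2$.

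Now fix $T\ge1$ and put $t_k:=T-k+\lceil\Gamma\rceil$. Sum (14) over $s\le k\le T$, using

$$2e_ke_s\le(t_s/t_k)^{1/2}p_s+(t_k/t_s)^{1/2}p_k,\qquad\sum_{k=s}^Tt_k^{-1/2}\le2t_s^{1/2}.$$

For a constant $C_1\ge1$, this gives

$$\sum_{k=s}^Tp_k\le C_1\Gamma\Big(t_sp_s+\sum_{k=s}^T(t_k/t_s)^{1/2}p_k\Big).$$

Let $\gamma:=1/(8C_1\Gamma)$. Multiply by $t_s^{-1-\gamma}$ and sum over $0\le s\le T$. Comparison with integrals gives

$$\sum_{s=0}^kt_s^{-1-\gamma}\ge\frac{t_k^{-\gamma}-T^{-\gamma}}\gamma,\qquad\sum_{s=0}^kt_s^{-3/2-\gamma}\le3t_k^{-1/2-\gamma}.$$

So $Z:=\sum_{k=0}^Tt_k^{-\gamma}p_k$ satisfies $Z-T^{-\gamma}\sum_kp_k\le4C_1\Gamma\gamma Z=Z/2$. Since $\lceil\Gamma\rceil^\gamma\le\exp(\Gamma\gamma)\le2$, we conclude that $e_T^2\le2Z\le CR^2T^{-\gamma}$. □

### F. Proof of Theorem 3

*The game.* Let $\delta_j:=8^{-j}$ for $j\ge1$. Choose $0<g_j\le c_2\delta_j^3$ with $g_{j+1}\le g_j/8$, where $c_2\le1$ is fixed below. No constant will depend on the sequence $(g_j)$. Set

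$$p_j:=(-g_j,\sqrt{\delta_jg_j},\delta_jg_j),\qquad\Omega_i:=\overline{\mathrm{conv}}\{p_j:j\ge1\},\qquad J_i:=\tfrac\eta2\|x_i+\mathbf e_3\|^2.$$

Take $b_i=0$ and $A_i=a\mathbf e_1^T$, with $a>0$ fixed and so small that $\Phi\succeq\varepsilon I$. Assumptions 1–3 hold with $\theta_1=\theta_2=\eta$ and $(x^*,\lambda^*)=(0,0)$, and Slater's condition holds. The costs are decoupled, so $\mathcal T-S$ is monotone. Hence $u^k\mapsto\omega^k$ and $u^k\mapsto u^{k+1}$ are nonexpansive in $\|\cdot\|_\Phi$.

Let $X(\varsigma)$ be the projection of $-\mathbf e_3-\varsigma\mathbf e_1$ onto $\Omega_i$, and put $\varsigma_k:=a\ell^k/\eta$. Lemma 1 gives $x_i^k=X(\varsigma_k)+O(v_k)$. For $\varsigma>0$ and large $j$, we have $\langle\mathbf e_3+\varsigma\mathbf e_1,p_j\rangle<0$, so $X(\varsigma)\ne0$. Thus the multiplier is unique, and $\varsigma_k\to0$ by Remark 1.

We claim that $X(\varsigma)=p_j$ for $\varsigma\in[5\delta_j,8\delta_j]$. At $p_l$, the linear function $\langle p_j+\mathbf e_3+\varsigma\mathbf e_1,\cdot\rangle$ has value $\langle p_j,p_l\rangle+g_l(\delta_l-\varsigma)$. This is at most $-\delta_jg_j$ for $l=j$, nonnegative for $l<j$, and at least $-\delta_jg_j$ for $l>j$. So $p_j$ minimizes it over $\Omega_i$, which proves the claim.

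*Slow passage.* Suppose $\varsigma_s\in[6\delta_j,7\delta_j]$. Let $\hat\omega$ be the consensus point with all decisions $p_j$ and multiplier $\ell^s$, whose edge variables are the projections of $\boldsymbol\mu^s,\boldsymbol z^s$ onto $\ker B$. Then $\hat r:=[0;ag_j\mathbf 1;0;0]\in\mathcal T\hat\omega$. The point $\hat u$ defined by (2) therefore moves by $O(g_j)$ in one step.

Since $\nu^s=0$, Lemma 1 gives $B\boldsymbol z^s=O(v_s+g_j)$ and then $u^s-\hat u=O(v_s+g_j)$. By nonexpansiveness,

$$|\varsigma_k-\varsigma_s|\le C\|u^k-\hat u\|_\Phi\le C\big(v_s+(k-s+1)g_j\big)\qquad(k\ge s).$$

Hence, for a small constant $c_1$ and $n_j:=\lceil c_1\delta_j/g_j\rceil$,

$$\varsigma_s\in[6\delta_j,7\delta_j]\ \text{ and }\ v_s+g_j\le c_1\delta_j\quad\Longrightarrow\quad\varsigma_{s+n_j}\in[5\delta_j,8\delta_j].\tag{15}$$

*The run.* Start at such a point $\hat u$, with $\varsigma_0=7\delta_1$ and zero edge variables in $\hat\omega$. Then $0<R\le C$ and $v_0\le Cg_1$. For small $c_2$, (15) applies at $s_1=0$.

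Suppose (15) applies at $s_j$, and put $k_j:=s_j+n_j$. Theorem 1 gives $v_k\le Cg_j/\delta_j\le Cc_2\delta_j^2$ for $k\ge k_j$. Also $|\varsigma_{k+1}-\varsigma_k|\le Cv_k$ and $\varsigma_k\to0$. For small $c_2$, the sequence $\varsigma_k$ cannot jump over $[6\delta_{j+1},7\delta_{j+1}]$, and (15) applies for $j+1$ at some $s_{j+1}>k_j$.

At $k=k_j$, we have $x_i^k=p_j+O(v_k)$. For small $c_2$, this gives $\|x^k\|\ge\frac12\sqrt{\delta_jg_j}$. Summing $r_\lambda^k$ over the players gives $Ax^k=O(v_k)$, so $v_k\ge cg_j$. Since $k_j\ge c_1\delta_j/g_j$, there is a constant $c_3>0$ with

$$\min\{k\,v_k,\ \sqrt k\,\|x^k\|,\ \ell^k\}\ge c_3\delta_j\qquad(k=k_j).$$

For (i), choose $g_1=c_1\delta_1/K$, so that $k_1=K$. For (ii), choose each $g_j$ so small that $\epsilon_k\le c_3\delta_j$ for all $k\ge n_j$. □

### G. Proof of Theorem 4

We construct a trajectory first, and then a game that generates it exactly.

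Player 1 controls $w\in\mathbb R^m$, and players 2 and 3 control scalars $p$ and $q$. Any further player controls a scalar with cost $2\eta x_i^2$. All variables attached to such scalars stay at zero and are omitted. Take $\boldsymbol b=0$, $A_1=\mathrm{diag}(a_j)$ with $a_j>0$, and $A_i=0$ for $i>1$. Slater's condition then holds.

We will have $F=\hat F-A^T\lambda^*$ with $\hat F(0)=0$ and $\lambda^*>0$, so $(0,\lambda^*)$ solves (1). Measure $\omega$ from $[0;\mathbf 1\otimes\lambda^*;0;0]$, and $u$ from the corresponding fixed point.

Index time by $t:=T_0+K-k$, where $T_0$ is large and independent of $K$. Put $\delta\phi(t):=\phi(t-1)-\phi(t)$. While the actual multipliers are positive, the algorithm is the linear system

$$r=2S\omega+[\mathcal R^Tf;0;0;0],\qquad\Phi u=(\Phi-S)\omega+r,\qquad r=-(\Phi+S)\delta u,\tag{16}$$

closed by $f_i=\hat F_i(y_i)$.

*Step 1: Exact solutions of (16).* The system splits into one subsystem for each decision coordinate. In each, restrict the edge components of $r$ to $\mathrm{ran}\,B^T$. Restrict those of $u$ and $\omega$ to $\boldsymbol\tau_3\,\mathrm{ran}\,B^T$ and $\boldsymbol\tau_4\,\mathrm{ran}\,B^T$. The equations respect these restrictions, and $B$ maps each of the last two spaces bijectively onto $\mathbf 1^\perp$.

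For the coordinate $p$ or $q$, treat $\delta$ as a number and $f$ as an unknown, and add the normalization $y_1=1$. The system is square. At $\delta=0$, it has a unique solution, with $\boldsymbol y=\mathbf 1$ and $f=0$. Take the numerators in Cramer's rule and divide them by the determinant at $\delta=0$. The resulting polynomials in $\delta$ satisfy (16) identically. Applying them to any function $\phi$ gives a solution of (16) with

$$\boldsymbol y=(\mathbf 1+\delta\,\square)\phi,\qquad f=\delta\,\square\,\phi,\tag{17}$$

where each $\square$ stands for a polynomial determined by the design.

For a coordinate of $w$ with coefficient $a$, substitute

$$\delta=a^2\partial,\quad(\boldsymbol y,\boldsymbol\mu,f)=a(\hat y,\hat\mu,\hat f),\quad(r,\boldsymbol z)=a^2(\hat r,\hat z),\quad\boldsymbol\lambda=\lambda_1\mathbf 1+a^2\hat\lambda,$$

where $\hat\lambda_1=0$. After division by powers of $a$, (16) becomes

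$$\begin{aligned}a\hat r_y&=\mathbf e_1(\hat f+\lambda_1)+B\hat\mu+\rho_\mu L\hat y,&a\hat r_\mu&=-B^T\hat y,\\\hat r_\lambda&=-\mathbf e_1\hat y_1+B\hat z+\rho_zL\hat\lambda,&\hat r_z&=-B^T\hat\lambda,\\\Phi u&=(\Phi-S)\omega+a^2\hat r,&\hat r&=-(\Phi+S)\partial u.\end{aligned}$$

Add the normalization $\lambda_1=1$. At $a=0$, we find successively $u=\omega=[0;\mathbf 1;0;0]$, then $\hat r=[0;-\partial\boldsymbol\tau_2^{-1}\mathbf 1;0;0]$, and then

$$\hat\lambda=0,\qquad\hat y=\chi\partial\,\mathbf 1,\qquad\hat f=-1,\qquad\text{where }\chi:=\textstyle\sum_i\tau_{2i}^{-1}.$$

The variables $\hat\mu$ and $\hat z$ are uniquely determined as well. This holds for every complex $\partial$, so the determinant at $a=0$ is a nonzero constant. Cramer's rule, used as before, gives solutions of (16) with

$$u=\square\,\phi,\qquad\boldsymbol y=a(\chi\partial\,\mathbf 1+a\square)\phi,\qquad f=a(-1+a\square)\phi.\tag{18}$$

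Here each $\square$ is a polynomial in $a$ and $\partial=a^{-2}\delta$.

*Step 2: The trajectory.* Let $0<\alpha\le1/4$ and $\vartheta>0$ be parameters. Fix a smooth $\varphi$ supported in $(1/4,4)$ with $\sum_{j\in\mathbb Z}\varphi(4^{-j}t)^2=1$ for $t>0$. Define

$$a_j:=2^{-j}\sqrt{\chi\vartheta},\qquad\phi_j(t):=t^\alpha\varphi(4^{-j}t),\qquad\zeta(t):=\sqrt{\chi/\vartheta}\;t^{\alpha-1/2}.$$

Keep the $m=O(\log K)$ indices $j$ for which $\phi_j$ is not identically zero on $[T_0,T_0+K]$. For large $T_0$, all these $a_j$ are small enough that $\Phi\succeq\varepsilon I$.

Put $X_j:=-\chi\phi_j'/a_j$ and $Y_j:=-a_j\phi_j$. At each $t\in[T_0,T_0+K]$, at most two indices contribute, and $\sum_j\phi_j^2=t^{2\alpha}$. Hence, for an absolute constant $C_0\ge1$,

$$\begin{gathered}\|X\|+t\|X'\|\le C_0\zeta,\qquad\|Y\|+t\|Y'\|\le C_0\vartheta\zeta,\\\langle X,Y\rangle=\alpha\vartheta\zeta^2,\qquad\zeta/4\le-t\zeta'\le\zeta/2.\end{gathered}\tag{19}$$

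Use (18) with $\phi_j$ for the $j$th coordinate of $w$, and (17) with $\zeta$ for both $p$ and $q$. Finite differences of $\phi_j$ of bounded order vanish unless $4^j$ is comparable to $t$. In that range, $a_j=O(t^{-1/2})$ and $\partial^s\phi_j=O(t^\alpha)$ for each fixed $s$, and differentiation gains a factor $1/t$. Therefore

$$y_i=(X,\zeta,\zeta)+O(\zeta t^{-1/2})\ \text{ for every }i,\qquad f=(Y,0,0)+O(\zeta t^{-1/2}).\tag{20}$$

The derivatives of these remainders are $O(\zeta t^{-3/2})$, and $u=O(t^\alpha)$. These $O$-constants may depend on the design and $\vartheta$, but not on $K$ or $T_0$. For the rest of the proof, $C$ is an absolute constant.

*Step 3: A game that fits the leading terms.* Require $\alpha\vartheta=4\eta(1+C_0^2)$. Define functions of $q=\zeta(t)$ by

$$G(q):=\frac{Y-4\eta X}\zeta,\qquad\gamma(q):=4\eta\Big(C_0^2-\frac{\|X\|^2}{\zeta^2}\Big)\ge0.$$

Extend them continuously by constants outside $\zeta([T_0,T_0+K])$. By (19), they are bounded by $C\vartheta$, and their derivatives are bounded by $C\vartheta/|q|$. Let $M:=\sup\|G\|$. Let $\Pi$ be the projection onto the centered ball of radius $C_0|q|$, in $\mathbb R^m$ or $\mathbb R$. Define

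$$\begin{aligned}F_1^0&:=4\eta w+G(q)\Pi p+M(w-\Pi w),\\F_2^0&:=4\eta p+\gamma(q)\Pi p-\langle G(q),\Pi w\rangle+M(p-\Pi p),\\F_3^0&:=4\eta(q-p).\end{aligned}$$

Each $F_i^0$ is the gradient of a convex function of player $i$'s variable. Indeed, $w-\Pi w$ is the gradient of half the squared distance to a ball, and $F_2^0$ and $F_3^0$ increase in $p$ and $q$, respectively. The projections have norm at most $C_0|q|$ and are Lipschitz in all variables, so $F^0$ is $C\vartheta$-Lipschitz. By (19), $F^0(X,\zeta,\zeta)=(Y,0,0)$.

In $\langle F^0(x),x\rangle$, the terms containing $G$ sum to

$$\langle G,w-\Pi w\rangle\Pi p-(p-\Pi p)\langle G,\Pi w\rangle.$$

Their absolute value is at most $MC_0|q|(\|w-\Pi w\|+|p-\Pi p|)$. The terms containing $M$ sum to at least this much. Hence

$$\langle F^0(x),x\rangle\ge4\eta(\|w\|^2+p^2+q^2-pq)\ge2\eta\|x\|^2.$$

*Step 4: Making the fit exact.* Let $\Delta_i(t):=f_i(t)-F_i^0(y_i(t))$. Let $\zeta_i(t)$ be player $i$'s estimate of $q$ for $i=1,2$, and of $p$ for $i=3$. By (19), (20) and the Lipschitz bound, a large $T_0$ independent of $K$ ensures

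$$\zeta_i\ge\zeta/2,\qquad-t\zeta_i'\ge\zeta/8,\qquad\|\Delta_i\|\le\tfrac\eta3\zeta_i,\qquad t\|\Delta_i'\|\le C\vartheta\zeta\ \text{ a.e.}$$

So $\Delta_i(t)=E_i(\zeta_i(t))$ for a $C\vartheta$-Lipschitz function $E_i$ on an interval. Extend $E_i$ beyond each endpoint $s_0$ by $E_i(s):=sE_i(s_0)/s_0$. It remains $C\vartheta$-Lipschitz and satisfies $\|E_i(s)\|\le\eta|s|/3$ on $\mathbb R$. Set

$$\hat F:=F^0+[E_1(q);E_2(q);E_3(p)].$$

No correction depends on the corrected player's own variable, so the costs stay convex. Moreover, $\langle\hat F(x),x\rangle\ge\eta\|x\|^2$, and $\hat F$ is $C_1\vartheta$-Lipschitz for an absolute constant $C_1$. The same Lipschitz bound holds for the extended pseudogradient, since it holds for each $\hat F_i$.

Choose $\vartheta:=\theta/C_1$ and $C_*:=4C_1(1+C_0^2)$. Then $\alpha=C_*\eta/\theta\le1/4$, as required. Choose $\lambda^*$ so large that all actual multipliers are positive for $0\le k\le K$. Since $f_i=\hat F_i(y_i)$, the constructed trajectory is a run of the algorithm. It satisfies $R=O((T_0+K)^\alpha)$ and, by (20), $\|x^K-x^*\|\ge\zeta(T_0)/2$. As $T_0$ does not depend on $K$, the theorem follows. □
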